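# Variation Bounds for Distributed Adversarial Bandits: When More Agents Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed adversarial bandits, $N$ agents observe local losses and are judged on their network average. Qiu, Zhang and Cesa-Bianchi (2026) proved that the minimax regret is $\widetilde\Theta(\sqrt{(\rho^{-1/2}+K/N)T})$ for $K$ arms, horizon $T$ and spectral gap $\rho$. We determine how far this improves when the average loss has small variation $Q$.

A single agent can essentially replace $T$ by $Q$. A network that must withstand adaptive adversaries cannot. For every fixed $K$ and every fixed network with $N\ge2$, the best bound compatible with $\widetilde O(\sqrt T)$ worst-case regret is
$$\widetilde\Theta\Big(T^{\frac{N-1}{2N-1}}+T^{\frac{N-2}{2N-2}}\,Q^{\frac1{2N-2}}\Big).$$
Thus two agents pay $T^{1/3}$ and three pay $T^{2/5}$, even on i.i.d. local losses whose average is exactly constant. The lower bound allows unlimited communication, and a gossip algorithm matches it without knowing $Q$. We also obtain the dependence on $K$, $N$ and $\rho$, up to an additive term logarithmic in $T$. If only oblivious adversaries are considered, the rate is $\sqrt{\rho^{-1/2}Q}+\sqrt{K\min\{Q,T/N\}}$.

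## 1 Introduction

In distributed bandits (Yi and Vojnović, 2023), each agent sees its own loss on the arm it plays but is charged that arm's average loss over all agents. Qiu, Zhang and Cesa-Bianchi (2026), henceforth QZC, showed that the worst-case regret is a communication cost $\rho^{-1/4}\sqrt T$ plus a bandit cost $\sqrt{KT/N}$. They also proved small-loss and best-of-both-worlds bounds. Their Section 4 proposes a general principle: data-dependent guarantees for one agent with delayed feedback carry over to the network.

Variation bounds are a natural test of this principle. If the losses have total squared distance $Q$ from a fixed vector, one agent can achieve regret $\widetilde O(\sqrt{KQ}+K)$ (Wei and Luo, 2018). In a network, the average loss can be stable while all local losses fluctuate, as when a fixed population of users moves between servers. This raises the following question:

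*How much can the regret improve when the global loss barely changes?*

**Contributions and technical challenges.** Define
$$\gamma_Q=\min\Big\{\frac1K,\ \max\Big\{T^{-\frac1{2N-1}},\ (Q/T)^{\frac1{N-1}}\Big\}\Big\},\qquad \Phi(Q)=K\sqrt{\gamma_QT/N}.\tag{1}$$
Against adaptive adversaries, the bandit cost can be lowered to $\Phi(Q)$ for all $Q$ simultaneously (Theorem 2), and no further (Theorem 6 and Corollary 7). For fixed $K$ and a fixed network, the rates are:

| Agents | Optimal bound, up to logarithms |
|---|---|
| 1 | $1+\sqrt Q$ |
| 2 | $T^{1/3}+\sqrt Q$ |
| 3 | $T^{2/5}+(TQ)^{1/4}$ |
| 4 | $T^{3/7}+T^{1/3}Q^{1/6}$ |

Once $K^{2N-1}\ge T$, we have $\Phi(0)=\sqrt{KT/N}$. Logarithmically many agents therefore remove all benefit of a constant global loss for the bandit cost. The case $Q=0$ also rules out horizon-free bounds in terms of path length, or any other measure that vanishes on constant global losses.

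The exponents have the following source. Local fluctuations are guaranteed to cancel only in a *unanimous* round, in which all agents play the same arm. Agents can schedule such rounds, but an adaptive adversary can anticipate the schedule. If they explore an arm independently with probability $\gamma$, they pay in proportion to $\gamma$ and are unanimous with probability only $\gamma^N$.

QZC state their results for oblivious adversaries, and we settle that case as well (Theorem 5 and Proposition 8). There the variation bound survives, but the speedup from $N$ agents is lost for $Q\le T/N$. The two adversaries thus have the same worst-case rate and polynomially different variation rates. None of this contradicts QZC's reduction lemma, which concerns regret on the *estimated* losses.

### 1.1 Related works

**Distributed bandits.** QZC is the closest work. We use their scheme of playing in blocks and gossiping about earlier blocks, with interleaved learners as in Joulani et al. (2013). We know of no earlier variation bound, upper or lower, for this model.

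**Data-dependent bandit bounds.** Variation bounds for bandits originate with Hazan and Kale (2011). Our algorithm borrows several tools from later work:

- optimistic predictions (Rakhlin and Sridharan, 2013), learned online as in Ito (2021);
- the entropy plus log-barrier regularizer (Bubeck et al., 2018);
- doubling on an observed second moment (Wei and Luo, 2018).

For a single agent, Bubeck et al. (2019) separate oblivious from adaptive adversaries for path-length bounds, and Zhang (2026) studies second-order path length.

**Independent randomization in teams.** A team that cannot correlate its actions is weaker than one that can (von Stengel and Koller, 1997). For multiplayer bandits with collisions, Bubeck et al. (2020) use an adversary that reads the players' distributions to force linear regret. Our adversary has the same information. Attacking an under-explored arm is also a familiar idea (Auer and Chiang, 2016). The new ingredient is the trade-off between noisy individual observations and rare unanimous ones.

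## 2 Preliminaries

We assume $N,K\ge2$ and $T\ge KN$. Tildes hide powers of $\log(KNT)$.

**Distributed $K$-armed bandits.** In round $t$, agent $i$ draws $A_t(i)\sim p_t(i)$ and observes $\ell_t(i,A_t(i))\in[0,1]$. It then exchanges messages with its neighbors. With $\bar\ell_t(k)=\frac1N\sum_i\ell_t(i,k)$, the regret and the variation are
$$\mathrm{Reg}_T=\max_{i,k}\mathbb E\sum_{t=1}^T\big(\bar\ell_t(A_t(i))-\bar\ell_t(k)\big),\qquad Q_T=\min_{\mu\in[0,1]^K}\mathbb E\sum_{t=1}^T\|\bar\ell_t-\mu\|_\infty^2 .$$

**Adversaries.** Let $\mathcal F_{t-1}$ contain all losses, actions, messages and coin tosses before round $t$. Given $\mathcal F_{t-1}$, the variables $A_t(1),\dots,A_t(N)$ and $\ell_t$ are independent.

An *adaptive* adversary may let the law of $\ell_t$ depend on $\mathcal F_{t-1}$. An *oblivious* adversary draws the whole loss sequence in advance. If the agents randomize only when drawing arms, as in QZC, the adaptive adversary needs to observe only their past actions.

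**Gossip protocol.** Our algorithms communicate by averaging with a symmetric, doubly stochastic matrix $W$ supported on the graph, one step per round. Its spectral gap is $\rho=1-\sigma_2(W)>0$, where $\sigma_2$ is the second largest singular value.

**Lemma 1.** *There is $B=O(\rho^{-1/2}\log(KNT))$ with the following property. If each agent holds a vector of integers in $[0,K^2T^2]$, then after $B$ gossip steps every agent knows the sum of these vectors exactly.*

The proof is in Appendix A.

## 3 Adaptive Adversaries: Learning from Unanimous Rounds

Agents round observed losses down to multiples of $1/T$. In the algorithm and its analysis, $\ell_t$ denotes the rounded losses.

Time is divided into blocks of length $B$. The first block and any incomplete final block are played arbitrarily. The others are assigned in rotation to three copies of the learner below.

After each block, the agents spend the next block computing two kinds of sums with Lemma 1:

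- for each arm, its number of plays and its total observed loss;
- for each round, $\sum_iA_t(i)$, $\sum_iA_t(i)^2$ and $\sum_i\ell_t(i,A_t(i))$.

A round is unanimous exactly when its arm indices have zero empirical variance. These sums therefore identify the unanimous rounds, their arms and their global losses. Messages contain $O(K+B)$ numbers, compared with $K$ in QZC. All agents keep identical states.

**Phases.** Put
$$\Lambda=4(1+\ln(KT)),\quad s_{\rm hi}=\sqrt{\tfrac T{NK}},\quad s_{\rm lo}=(T/N)^{\frac{N-1}{2N-1}},\quad s_0=\max\Big\{\tfrac B{\sqrt K},\min\{s_{\rm lo},s_{\rm hi}\}\Big\}.$$
Each copy works in phases $j=0,1,\dots$, with scale $s=s_j=2^js_0$ and threshold $\theta=Ns^2/T$. A phase is *low* if $s<s_{\rm hi}$, equivalently $\theta<1/K$. Otherwise it is *high*.

In the table below, $n$ is the number of independent draws per round, $p_\tau$ is the distribution for block $\tau$, and $U_\tau$ is the set of arms estimated from unanimous rounds. The numbers $\omega_\infty$ and $\omega_1$ bound the maximum and the sum of $p_\tau(k)^{2-n}$ over $U_\tau$. The last row is used only in Section 4.

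| Phase | $n$ | $U_\tau$ | $\omega_\infty$ | $\omega_1$ |
|---|---|---|---|---|
| high | $N$ | $\emptyset$ | $0$ | $0$ |
| low | $N$ | $\{k:p_\tau(k)\ge\theta\}$ | $\theta^{2-N}$ | $K\theta^{2-N}$ |
| low, common draw | $1$ | $[K]$ | $1$ | $1$ |

**Algorithm 1 (one phase of one copy).** Set $m_1=0$, $S_0(k)=B/K+\omega_\infty$, and
$$\psi(q)=\Lambda s\sum_k\big(Kq(k)\ln q(k)-\ln q(k)\big).$$
For the successive blocks $\mathcal T_1,\mathcal T_2,\dots$ of the phase, do the following.

1. Throughout $\mathcal T_\tau$, draw arms from the distribution $p_\tau$ that minimizes, over the simplex,
$$\psi(q)+\Big\langle q,\ Bm_\tau+\sum_{\tau'<\tau}(Bm_{\tau'}+z_{\tau'})\Big\rangle.$$

2. After gossip, compute
$$y_\tau(k)=\sum_{t\in\mathcal T_\tau}\sum_i\frac{\mathbf 1\{A_t(i)=k\}}{Np_\tau(k)}\big(\ell_t(i,k)-m_\tau(k)\big).$$
For $k\notin U_\tau$ set $z_\tau(k)=y_\tau(k)$. For $k\in U_\tau$ set
$$z_\tau(k)=\sum_{t\in\mathcal T_\tau}\frac{\mathbf 1\{\text{all agents play }k\text{ at }t\}}{p_\tau(k)^n}\big(\bar\ell_t(k)-m_\tau(k)\big).$$

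3. Let $w_\tau(k)=\frac BKp_\tau(k)+\mathbf 1\{k\in U_\tau\}p_\tau(k)^{2-n}$ and $S_\tau=S_{\tau-1}+w_\tau$. Update the prediction:
$$m_{\tau+1}(k)=\mathrm{clip}_{[0,1]}\Big(m_\tau(k)+\frac{w_\tau(k)y_\tau(k)}{BS_\tau(k)}\Big).$$

4. Let $h_\tau=\sum_k\frac{p_\tau(k)^2z_\tau(k)^2}{1+Kp_\tau(k)}$. End the phase if $\sum_{\tau'\le\tau}h_{\tau'}>20\Lambda Ks^2$.

**Theorem 2.** *Against every adaptive adversary, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=\widetilde O\Big(\sqrt{\rho^{-1/2}Q_T}+\Phi(Q_T)+\rho^{-1/2}\sqrt K\Big).$$

**Proof sketch of Theorem 2.** Fix a copy. Let $\pi_j$ be the probability that it starts phase $j$, and let $Q$ be the variation of the rounded losses. The first lemma charges each phase in proportion to its scale.

**Lemma 3.** *On the blocks of this copy, each agent's regret is at most $2+\Lambda^2K\sum_j\pi_js_j$.*

The second shows that large scales are rarely reached.

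**Lemma 4.** *With $\omega_1$ evaluated in phase $j$,*
$$\pi_{j+1}\le\frac{\pi_j}4+\frac{(B/K+\omega_1)Q}{Ks_j^2}.$$

The two exponents in (1) come from two requirements on a low phase. A unanimous observation must not destabilize the update, which requires $\theta^{1-N}\le s$, or $\theta^{2N-1}\ge N/T$. The recursion in Lemma 4 must also contract, which requires $\theta^{N-1}\gtrsim NQ/T$. The bandit cost is then about $Ks=K\sqrt{\theta T/N}$. Appendix B has the full proofs.

## 4 Oblivious Adversaries

Against an oblivious adversary, agents can safely agree on their arms in advance. The *common-draw* version of Algorithm 1 sets $s_{\rm lo}=\sqrt B$ and uses the last row of the table in low phases.

In such a phase, agent 1 draws $B$ independent arms from $p_\tau$, and all agents play this sequence. The sequence is broadcast with Lemma 1 during the preceding block. The rotation among three copies leaves time for this.

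**Theorem 5.** *Against every oblivious adversary, the common-draw version satisfies*
$$\mathrm{Reg}_T=\widetilde O\Big(\sqrt{\rho^{-1/2}Q_T}+\sqrt{K\min\{Q_T,T/N\}}+\rho^{-1/2}K\Big).$$

Obliviousness is used only to make the common arm independent of the current losses. The bound therefore also holds against adaptive adversaries if the agents have a shared source of randomness that the adversary cannot see.

## 5 Lower Bound

Let $b=\sqrt{2\ln(300KNT^2)}$ and $\lambda=1/(3000b)$, so that $\lambda=\widetilde\Theta(1)$. The next theorem holds on every graph, with unrestricted messages.

**Theorem 6.** *Let $Q\in[0,T]$, $\gamma\in[1/T,\gamma_Q]$ and $R_\gamma=\lambda\sqrt{T/(N\gamma)}$. For every algorithm, at least one of the following holds.*

*(a) An oblivious adversary, with losses i.i.d. over rounds and $Q_T\le Q$, forces $\mathrm{Reg}_T\ge\frac\lambda{16}K\sqrt{\gamma T/N}$.*

*(b) An adaptive adversary with $Q_T\le Q+R_\gamma$ forces $\mathrm{Reg}_T\ge R_\gamma$.*

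In the first environment, the local losses carry noise that sums to zero. To avoid (a), the agents must usually play some suboptimal arm with probability below $\gamma$. The second adversary improves that arm precisely in the rounds when it is unlikely to be played.

The zero-sum noise hides this change from every proper subset of agents. It must also be hidden from the rare unanimous rounds. For large $Q$, the variation masks it. For small $Q$, the adversary concentrates it in sparse spikes that unanimous rounds are likely to miss.

**Corollary 7.** *(i) Suppose an algorithm guarantees $\mathrm{Reg}_T\le R+\sqrt{DQ_T}$ against all adaptive adversaries, where $0\le D\le R\le\lambda T/(4\sqrt N)$. For every $Q\in[0,T]$ with $DQ\le R^2$, some i.i.d. adversary with $Q_T\le Q$ forces*
$$\mathrm{Reg}_T\ge\min\Big\{\frac\lambda{16}\Phi(Q),\ \frac{\lambda^2KT}{64NR}\Big\}.$$

*(ii) If $\max\{K,T^{N/(2N-1)}\}\le Q\le T$, then every algorithm, even one that knows $Q$, has $\mathrm{Reg}_T\ge\frac\lambda{16}\Phi(Q)$ against some adaptive adversary with $Q_T\le Q$.*

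For a fixed network and fixed $K$, taking $D=0$ and $R=\widetilde O(\sqrt T)$ gives the lower bound in the abstract. Part (i) also shows that polylogarithmic regret on all constant global losses forces worst-case regret $\widetilde\Omega(T)$.

For general parameters, take $D=\widetilde O(\rho^{-1/2})$ and $R=\widetilde O(\sqrt{KT/N})$. Whenever $\Phi(Q)$ is the leading term of Theorem 2 and $T/K$ exceeds a polylogarithmic factor, an algorithm with the guarantee of that theorem must pay $\widetilde\Omega(\Phi(Q))$.

The remaining leading terms follow by rescaling known constructions.

**Proposition 8.** *Let $Q\in[0,T]$. For every algorithm, some oblivious adversary with $Q_T\le Q$ forces $\mathrm{Reg}_T\ge\lambda\sqrt{K\min\{Q,T/N\}}$. On the networks of QZC's lower bound, and for large $T$, some such adversary forces $\mathrm{Reg}_T=\Omega(\sqrt{\rho^{-1/2}Q})$.*

The proofs are in Appendix C. We do not claim that the logarithmic factors, or the last additive terms in Theorems 2 and 5, are optimal.

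## Appendix A. Auxiliary Results

**Proof of Lemma 1.** The matrix $(I+W)/2$ is positive semidefinite and has gap at least $\rho/2$. By Proposition 1 of Ye et al. (2023), $B$ steps of accelerated gossip with this matrix multiply the Euclidean distance from consensus by at most
$$\sqrt{14}\,\big(1-(1-1/\sqrt2)\sqrt{\rho/2}\big)^B.$$
For each coordinate, the initial distance is at most $\sqrt NK^2T^2$. A value of $B$ of the stated order makes every error smaller than $1/(2N)$. Multiplying by $N$ and rounding recovers the sum. ∎

The next lemma is the standard inequality for optimistic follow-the-regularized-leader. We write $D_\psi$ for the Bregman divergence, and take all extrema over the simplex.

**Lemma 9.** *Within a phase, for every distribution $v$ of full support,*
$$\sum_\tau\langle p_\tau-v,Bm_\tau+z_\tau\rangle\le\psi(v)-\min\psi+\sum_\tau\sup_q\big\{\langle p_\tau-q,z_\tau\rangle-D_\psi(q,p_\tau)\big\}.$$

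*Proof.* Let $F_\tau(q)=\psi(q)+\sum_{\tau'\le\tau}\langle q,Bm_{\tau'}+z_{\tau'}\rangle$. Optimality of $p_\tau$ gives
$$F_{\tau-1}(q)+\langle q,Bm_\tau\rangle\ge\min F_{\tau-1}+\langle p_\tau,Bm_\tau\rangle+D_\psi(q,p_\tau).$$
Add $\langle q,z_\tau\rangle$, minimize over $q$, and sum over $\tau$. Finally use $\min F_\tau\le F_\tau(v)$ for the last block. ∎

**Lemma 10.** *Let $\phi(q)=\Lambda s(Kq\ln q-\ln q)$, let $p,q>0$, and put $u=\Lambda s(K+1/p)$. If $z\ge-u/4$, then $z(p-q)-D_\phi(q,p)\le pz^2/u$.*

*Proof.* With $r=q/p$,
$$D_\phi(q,p)=\Lambda s\big[Kp(r\ln r-r+1)+(r-1-\ln r)\big]\ge pu\,\frac{(r-1)^2}{2\max\{1,r\}}.$$
This follows from Taylor's theorem, except for the second summand when $r\ge1$, where we use $\ln r\le(r-1/r)/2$.

If $r\le2$, the quantity to be bounded is at most $p[z(1-r)-u(r-1)^2/4]\le pz^2/u$. If $r>2$, it is at most $p(r-1)(-z-u/4)\le0$. ∎

## Appendix B. Omitted Proof Details for Sections 3 and 4

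We treat both versions together. We may assume $B\le T$, since otherwise the theorems are trivial. For the common-draw version, the analysis reveals each common arm only in the round in which it is played. Against an oblivious adversary, that arm is then conditionally independent of the current losses.

In every phase,
$$s\ge1,\quad B\le s\sqrt K,\quad B\omega_\infty\le s^2,\quad p_\tau(k)^{1-n}\le s\ \ (k\in U_\tau),\quad\sum_{k\notin U_\tau}p_\tau(k)\le K\theta.\tag{2}$$
The first two inequalities follow from the choice of $s_0$ and from $T\ge KN$. For the others, note that a low phase has $s\ge s_{\rm lo}$.

- In a high phase, $U_\tau=\emptyset$, $\omega_\infty=0$ and $K\theta\ge1$.
- In a low phase with independent draws, $s\ge s_{\rm lo}$ is equivalent to $\theta^{1-N}\le s$. Hence $B\omega_\infty\le B\theta s\le Bs/K\le s^2$.
- In a low phase with common draws, $n=1$, $U_\tau=[K]$ and $s\ge\sqrt B$.

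For $t\in\mathcal T_\tau$, put $x_t=\bar\ell_t-m_\tau$. Given the past and $\ell_t$, the round-$t$ summands of $y_\tau(k)$ and $z_\tau(k)$ both have mean $x_t(k)$. The summand of $z_\tau(k)$ has variance at most
$$x_t(k)^2p_\tau(k)^{-n}\quad(k\in U_\tau),\qquad\frac1{Np_\tau(k)}\quad(k\notin U_\tau).\tag{3}$$

We write $\mathbb E_\tau$ for expectation given the start of block $\tau$. The phase containing a block is determined by that time.

### B.1 Proof of Lemma 3

Fix a comparator arm $k^*$ and let $v=(1-1/T)e_{k^*}+\mathbf 1/(KT)$. Replacing $e_{k^*}$ by $v$ changes the regret by at most 1. By unbiasedness, it suffices to bound the expected left side of Lemma 9, summed over phases.

First,
$$\psi(v)-\min\psi\le2\Lambda Ks\ln(KT)\le\Lambda^2Ks/2.$$

Let $u_\tau(k)=\Lambda s(K+1/p_\tau(k))$, and call the pair $(\tau,k)$ *large* if $|z_\tau(k)|>u_\tau(k)/4$. A large pair contributes at most $|z_\tau(k)|$ to the supremum in Lemma 9. By Lemma 10, the other pairs of block $\tau$ contribute at most
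$$\min\Big\{\frac{h_\tau}{\Lambda s},\ \sum_k\frac{p_\tau(k)u_\tau(k)}{16}\Big\}=\min\Big\{\frac{h_\tau}{\Lambda s},\ \frac{\Lambda Ks}8\Big\}.$$
Use the second bound for the last block of the phase and the first for all earlier blocks. Since $\Lambda\ge12$, the cost of the phase apart from large pairs is at most
$$(\Lambda^2/2+20+\Lambda/8)Ks\le\Lambda^2Ks.$$

It remains to bound the large pairs. Let $X$ count the block's unanimous rounds on $k$ if $k\in U_\tau$, and its plays of $k$ otherwise. Conditionally, $X$ is binomial. Call its mean $M$. Then $|z_\tau(k)|\le BX/M$, and $B/M\le s/p_\tau(k)$ by (2). Also
$$\frac{u_\tau(k)}4\ge2B+\frac\Lambda4\cdot\frac s{p_\tau(k)},$$
so a large pair has $X>2M+\Lambda/4$.

Let $X'$ be binomial with one trial fewer than $X$. Size-biasing and the bound $\mathbb Ee^{X'}\le e^{2M}$ give
$$\mathbb E_\tau\big[|z_\tau(k)|\mathbf 1\{\text{large}\}\big]\le B\,\mathbb P(X'+1>2M+\Lambda/4)\le Be^{1-\Lambda/4}=\frac B{KT}.$$
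There are at most $KT/B$ pairs, so the large ones contribute at most 1 in expectation. ∎

### B.2 Proof of Lemma 4

All sums over $\tau$ below run over phase $j$, and are empty if that phase never starts. Let $\mu$ attain the minimum defining $Q$.

**Prediction error.** Fix an arm and omit it from the notation. Clipping does not increase the distance to $\mu$, so
$$BS_\tau(m_{\tau+1}-\mu)^2\le BS_\tau(m_\tau-\mu)^2+2w_\tau(m_\tau-\mu)y_\tau+\frac{w_\tau^2y_\tau^2}{BS_\tau}.$$

For the middle term, use unbiasedness and the identity
$$2(m_\tau-\mu)x_t=(\bar\ell_t-\mu)^2-x_t^2-(m_\tau-\mu)^2.$$

For the last term, $|y_\tau|\le X/(np_\tau)$ with $X\sim\mathrm{Bin}(Bn,p_\tau)$. Hence $\mathbb E_\tau y_\tau^2\le B^2+B/p_\tau$. By (2), $Bw_\tau\le BS_0\le2s^2$ and $w_\tau/p_\tau\le2s^2$. Combining these facts,
$$\mathbb E_\tau\sum_{t\in\mathcal T_\tau}w_\tau\big[x_t^2-(\bar\ell_t-\mu)^2\big]\le BS_{\tau-1}(m_\tau-\mu)^2-\mathbb E_\tau\big[BS_\tau(m_{\tau+1}-\mu)^2\big]+4s^2\frac{w_\tau}{S_\tau}.$$

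Since $w_\tau\le S_0$, we have $\sum_\tau w_\tau/S_\tau\le\ln(1+T)\le\Lambda/4$. Telescope over blocks and sum over arms, using $\sum_kw_\tau(k)\le B/K+\omega_1$. This gives
$$\mathcal E:=\mathbb E\sum_\tau\sum_{t\in\mathcal T_\tau}\sum_kw_\tau(k)x_t(k)^2\le(B/K+\omega_1)Q+2\Lambda Ks^2\pi_j.\tag{4}$$

**Stopping statistic.** Write $z_\tau(k)=\sum_{t\in\mathcal T_\tau}x_t(k)+\zeta_\tau(k)$, where $\zeta_\tau(k)$ is a sum of martingale differences. Cauchy–Schwarz and $p^2/(1+Kp)\le\min\{p/K,p^2\}$ yield
$$h_\tau\le\frac{2B}K\sum_{t\in\mathcal T_\tau}\sum_kp_\tau(k)x_t(k)^2+2\sum_kp_\tau(k)^2\zeta_\tau(k)^2.$$
Apply (3), the last inequality in (2), and then (4). Since $\theta T/N=s^2$,
$$\mathbb E\sum_\tau h_\tau\le2\mathcal E+\frac{2K\theta T}N\pi_j\le2(B/K+\omega_1)Q+5\Lambda Ks^2\pi_j.$$
Phase $j+1$ starts only if $\sum_\tau h_\tau>20\Lambda Ks^2$. Markov's inequality completes the proof. ∎

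### B.3 Proofs of Theorems 2 and 5

For independent draws, define $s_Q$ by $s_Q^2=\frac TN(NQ/T)^{1/(N-1)}$. For common draws, let $s_Q^2=Q/K$. Put
$$s^*=\max\big\{s_0,\ \sqrt{BQ}/K,\ \min\{s_{\rm hi},s_Q\}\big\}.$$

Consider a phase with $s_j\ge s^*$. If it is high, then $\omega_1=0$. If it is low, then $s_Q\le s^*$, and $\omega_1Q/(Ks_j^2)$ equals $(s_Q/s_j)^{2N-2}$ for independent draws and $(s_Q/s_j)^2$ for common draws. In every case, Lemma 4 gives
$$\pi_{j+1}s_{j+1}\le\tfrac12\pi_js_j+4(s^*)^2/s_j.$$

Let $\Sigma=\sum_j\pi_js_j$, which is a finite sum. Phases with $s_j<2s^*$ contribute at most $4s^*$. By the last display, the others contribute at most $\Sigma/2+8s^*$. Hence $\Sigma\le24s^*$.

Now sum Lemma 3 over the three copies. Rounding costs at most 1, and the arbitrary blocks cost at most $2B$. Therefore
$$\mathrm{Reg}_T=O\Big(\Lambda^2\Big[B\sqrt K+\sqrt{BQ}+K\min\big\{s_{\rm hi},\max\{s_{\rm lo},s_Q\}\big\}\Big]\Big).$$
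Rounding also gives $Q\le2Q_T+2$.

For independent draws, $N^{1/(N-1)}\le2$ shows that the last term in brackets is at most $\sqrt2\,\Phi(Q)\le2\sqrt2\,\Phi(Q_T)$. This proves Theorem 2.

For common draws, that term is at most $K\sqrt B+\sqrt{K\min\{Q,T/N\}}$. This proves Theorem 5. ∎

## Appendix C. Omitted Details in Section 5

### C.1 The noise

Let $\nu=1/(12b)$, so that $\nu=250\lambda\le1/50$. Take independent standard Gaussians $Z_t(i,k)$ for $i=0,\dots,N$, and replace each by zero if its absolute value exceeds $b$. For $\sigma\in[0,1]$, define
$$\xi_t^\sigma(i,k)=\nu\Big(Z_t(i,k)-\frac1N\sum_{j=1}^NZ_t(j,k)+\sigma Z_t(0,k)\Big).$$
This noise has mean zero and absolute value at most $1/4$. Its average over the agents has absolute value at most $\sigma/12$.

The *Gaussian version* of an environment omits the replacement step, with the algorithm extended arbitrarily to real observations. The probability of any replacement is at most
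$$2TK(N+1)e^{-b^2/2}\le\frac1{100T}.\tag{5}$$
In the Gaussian version, the noise on each arm has covariance $\nu^2(I+(\sigma^2-1/N)\mathbf 1\mathbf 1^\top)$ across agents.

**Lemma 11.** *Let $J$ be a sum of $N$ independent Bernoulli variables whose means average to $\bar p\le1/4$. Then*
$$\mathbb P(J=N)\le\bar p^{\,N},\qquad\mathbb E\Big[\frac J{N-J};\ J<N\Big]\le\frac83\bar p.$$

*Proof.* The first bound is the AM–GM inequality. The same inequality gives
$$\mathbb E\frac1{N-J+1}=\int_0^1\mathbb E\,r^{N-J}\,dr\le\int_0^1\big(\bar p+(1-\bar p)r\big)^Ndr\le\frac1{(N+1)(1-\bar p)}.$$
Thus $\mathbb E\frac J{N-J+1}\le\frac{\bar p}{1-\bar p}\le\frac43\bar p$. Finally, $N-J+1\le2(N-J)$ when $J<N$. ∎

### C.2 Proof of Theorem 6

Set
$$\sigma=\sqrt{Q/T},\qquad g=\frac\nu{50\sqrt{N\gamma T}},\qquad\delta=\frac g5.$$
Then $g\le\nu$ and $\delta T=R_\gamma$. Let $\bar p_t(k)=\frac1N\sum_ip_t(i,k)$. It suffices to bound from below the regret averaged over the agents.

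**The first environment.** Let
$$\ell_t(i,k)=\tfrac12-\delta\mathbf 1\{k=1\}+\xi_t^\sigma(i,k).$$
These losses are i.i.d. over rounds and have variation at most $Q/144$. The average regret is $\delta\sum_{k\ne1}\mathbb E\sum_t\bar p_t(k)$. If this is at least $(K-1)\gamma\delta T/8$, then (a) holds.

Otherwise, fix $k\ne1$ with $\mathbb E\sum_t\bar p_t(k)<\gamma T/8$. Call round $t$ *quiet* if $\bar p_t(k)\le\gamma/2$. By Markov's inequality, the expected fraction of quiet rounds is at least $3/4$.

**The second environment.** Since $\gamma\le\gamma_Q$, one of two cases applies.

- *Masking:* $\gamma^{N-1}\le\sigma^2$. Put $a=g$.
- *Spikes:* otherwise, $\gamma^{2N-1}\le1/T$. Put $a=\max\{g,\nu/N\}$.

Let $\varepsilon=g/a$. The adversary generates the losses of the first environment. In each quiet round, with probability $\varepsilon$, it also subtracts $a$ from all $N$ local losses of arm $k$.

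Quietness is $\mathcal F_{t-1}$-measurable, so this is an adaptive adversary. All losses lie in $[0,1]$, because $a\le\nu$. Its variation is at most
$$Q/72+2T\varepsilon a^2=Q/72+10a\delta T\le Q+R_\gamma.\tag{6}$$

**Information in one round.** The agents' *transcript* consists of their coins, messages, actions and observed losses. It determines the distributions $p_t(i)$. We compare the Gaussian versions of the two environments, given the same transcript up to round $t-1$.

Let $H^2(P,P')=1-\int\sqrt{dP\,dP'}$, and recall that $H^2\le\mathrm{TV}$ and $H^2\le\chi^2/2$. The two laws of round $t$ agree unless the round is quiet. In a quiet round, they differ only in the losses seen by the $J$ agents who play $k$.

Condition on the actions, and suppose $J\ge1$. The covariance of these $J$ observations has eigenvalue $\nu^2(1-J/N+\sigma^2J)$ in the direction $\mathbf 1$. If this is positive, the shift $a\mathbf 1$ has squared Mahalanobis length
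$$d^2=\frac{a^2J}{\nu^2(1-J/N+\sigma^2J)}.$$

*Suppose $J<N$.* If $\varepsilon=1$, then $H^2=1-e^{-d^2/8}\le d^2$. If $\varepsilon<1$, then $a=\nu/N$, so $d^2\le1$ and $\chi^2=\varepsilon^2(e^{d^2}-1)\le2\varepsilon^2d^2$. In both cases,
$$H^2\le\varepsilon^2d^2\le\frac{g^2N}{\nu^2}\cdot\frac J{N-J}.$$
Lemma 11 applies because $\bar p_t(k)\le\gamma/2\le1/4$. The expected contribution of $J<N$ is therefore at most
$$\frac{4g^2N\gamma}{3\nu^2}=\frac1{1875T}.$$

*Suppose $J=N$,* which has probability at most $(\gamma/2)^N$. In the masking case, $H^2\le d^2=g^2/(\nu\sigma)^2$. The expected contribution is then at most $\gamma g^2/\nu^2\le1/(2500T)$. In the spike case, $H^2\le\varepsilon\le gN/\nu$. The expected contribution is then at most
$$\frac{2^{-N}\sqrt N\,\gamma^{N-1/2}}{50\sqrt T}\le\frac{2^{-N}\sqrt N}{50T}\le\frac1{125T}.$$

So, for every past transcript, the two laws of the next round satisfy $H^2\le1/(100T)$.

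**Information in the whole game.** Integrate out the rounds from last to first. The affinity $1-H^2$ of the full transcript laws is at least $(1-\frac1{100T})^T\ge0.99$. Their total variation distance is therefore at most $\sqrt{1-0.99^2}<0.15$.

By (5), the distance for the actual bounded environments is below $1/4$. The fraction of quiet rounds is a $[0,1]$-valued function of the transcript. Its expectation in the second environment is thus at least $1/2$.

**Regret in the second environment.** In a quiet round, arm $k$ has conditional mean loss $\frac12-5\delta$, while every other arm has mean at least $\frac12-\delta$. The average conditional regret against $k$ is then at least $\frac34\cdot4\delta=3\delta$. In any other round it is at least $-\delta$. Hence
$$\mathrm{Reg}_T\ge\big(\tfrac32-\tfrac12\big)\delta T=R_\gamma.$$
Together with (6), this proves (b). ∎

### C.3 Proof of Corollary 7

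For (i), take $\gamma=\min\{\gamma_Q,\lambda^2T/(16NR^2)\}$. The assumption on $R$ gives $\gamma\ge1/T$, and the choice of $\gamma$ gives $R_\gamma\ge4R$. Alternative (b) of Theorem 6 would imply
$$R_\gamma\le R+\sqrt{D(Q+R_\gamma)}\le R+\sqrt{R^2+RR_\gamma}\le\frac{1+\sqrt5}4R_\gamma,$$
which is impossible. Alternative (a) is the claimed bound.

For (ii), take $\gamma=\gamma_Q$. The assumptions give $\gamma^{N-1}\le Q/T$ and $1/\gamma\le Q$, so the masking case applies. By (6), the second environment has variation at most $Q/72+2Tg^2\le Q$. Both environments therefore satisfy $Q_T\le Q$. Since $\gamma\le1/K$, we also have $R_\gamma\ge\lambda\Phi(Q)$. Either alternative now proves the claim. ∎

### C.4 Proof of Proposition 8

We may assume $Q>0$. Put $\alpha=\min\{1,\sqrt{NQ/T}\}$ and $\sigma=N^{-1/2}$. For $\mu\in[0,1]^K$, let
$$\ell_t(i,k)=\tfrac12-\alpha\nu\mu(k)+\alpha\xi_t^\sigma(i,k).$$
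The variation is at most $\alpha^2T/(144N)\le Q$.

In the Gaussian version, all observations have independent noise of variance $\alpha^2\nu^2$. The agents together therefore form a policy that makes $NT$ pulls in a Gaussian bandit.

Theorem 15.2 of Lattimore and Szepesvári (2020) states that every policy making $M\ge K-1$ pulls has regret at least $\sqrt{(K-1)M}/27$ on some unit-variance Gaussian bandit with means in $[0,1]^K$. For some $\mu$, the average regret is thus at least $\frac{\alpha\nu}{27}\sqrt{(K-1)T/N}$.

All gaps are at most $\alpha\nu$. By (5), returning to bounded noise changes the regret by at most $\alpha\nu/100$. What remains is at least
$$\lambda\alpha\sqrt{KT/N}=\lambda\sqrt{K\min\{Q,T/N\}}.$$

For the second claim, Section 6 of QZC gives networks on which, for large $T$, every algorithm has regret $\Omega(\sqrt{\rho^{-1/2}T})$ on some loss sequence in $[0,1]$. Apply this result with all losses rescaled to $[0,\sqrt{Q/T}]$. The variation is then at most $Q$, and the regret is $\Omega(\sqrt{\rho^{-1/2}Q})$. ∎
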